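\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\defeq}{\doteq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\risk}{\mathcal{L}_n}
\newcommand{\slope}{\tilde\lambda}
\newcommand{\fh}{\hat f_n^+}
\newcommand{\Xh}{\hat X}

\title{A Short Proof of the Near-minimax Rate of Delta-convex Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delta-convex fitting (DCF) is a polynomial-time method for Lipschitz regression. Bal\'azs (2026) proved that its error is within logarithmic factors of the minimax rate for the intrinsic dimension of the covariates. This paper gives a short, self-contained proof of that theorem, for the same estimator and under the same subgaussian assumptions. The values of all candidate functions on the sample lie in a small number of linear subspaces, so one projection bound controls the noise without any restriction on the parameters. The error is then transferred from the sample to the population by counting covariates in the cells of a fixed partition, using only that the estimator is Lipschitz. No function class is covered, and the resulting bound has two fewer factors of $\ln(n)$.
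\end{abstract}

\section{Introduction}

This paper revisits the analysis of a tractable estimator for Lipschitz regression with random design. The data are $n\ge2$ independent copies $(X_i,Y_i)$, $i\in[n]\defeq\{1,\ldots,n\}$, of a pair $(X,Y)$ satisfying
\begin{equation}\label{eq:model}
  X\in\cX_*\subseteq\R^d,\qquad Y=f_*(X)+\xi,\qquad \E[\xi\,|\,X]=0
\end{equation}
almost surely (a.s.). The function $f_*$ is $\lambda_*$-Lipschitz on $\cX_*$ for the Euclidean norm $\norm{\cdot}$, and there are $\rho,\sigma>0$ with
\begin{equation}\label{eq:subg}
  \E\big[e^{\norm{X-\E[X]}^2/\rho^2}\big]\le2,\qquad
  \E\big[e^{\xi^2/\sigma^2}\,\big|\,X\big]\le2\ \text{ a.s.}
\end{equation}
None of $\cX_*,\lambda_*,\rho,\sigma$ is known. Write $\cB(x,r)$ for the closed ball with center $x\in\R^d$ and radius $r$. The doubling dimension $d_\circ$ is the least number for which $2^{d_\circ}$ balls of radius $r/2$ always suffice to cover $\cX_*\cap\cB(x,r)$, and the intrinsic dimension is $d_*\defeq\min\{d_\circ,d\}$. The benchmark for the squared error is $n^{-2/(2+d_*)}$, the minimax rate on a cube of dimension $d_*$ \citep{Stone1982}.

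\citet[Theorem~1]{Balazs2026} showed that his delta-convex fitting (DCF) algorithm reaches this rate up to logarithmic factors, extending his earlier work on max-affine convex regression \citep{Balazs2022}. The estimator is a maximum of simple pieces attached to centers selected from the data. Its analysis bounds the parameters and covers a function class twice: once to control the noise, and again, with the random centers discretized as well, to reach the population error through a Bernstein inequality. We know of no other proof. More recently, \citet{Wang2026} obtained the minimax rate with a different estimator, for a known Lipschitz constant and a design density on a cube. He also showed that least squares over the whole Lipschitz class is suboptimal for $d\ge2$, so the structure of the DCF class has to enter the analysis somewhere.

Our proof uses that structure for the noise and discards it afterwards. Once we know which piece is used at each covariate, the fitted values are linear in the parameters. Few such assignments can occur, so the noise matters only through its projections onto a few subspaces (Lemma~\ref{lem:noise}). A deterministic argument then bounds the error of DCF on the sample, together with its Lipschitz constant (Lemma~\ref{lem:sample}). Finally, the population norm of \emph{every} Lipschitz function is controlled by its empirical norm at the minimax rate (Lemma~\ref{lem:transfer}), so the random centers and the intercepts need no attention.

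The tools are classical. Union bounds over subspaces are standard in model selection \citep{BirgeMassart2001}. Counting sign patterns \citep{Cover1965} has been used to place the range of a piecewise-linear network in a union of subspaces \citep{BoraEtAl2017,ScottEtAl2026}. We bound projections by the Gaussian averaging argument of \citet{HsuEtAl2012}. Passing from fixed to random design by comparing norms follows \citet[Theorems~11.2 and~11.3]{GyorfiEtAl2002}, and \citet[Section~3.3]{Wang2026} derives such a comparison for bounded Lipschitz classes by bracketing. We use the cell counts of a fixed partition instead, as in the robustness bounds of \citet{XuMannor2012}. Everything needed from these works is proved below.

\section{The DCF Algorithm}

Fix $p\in\{1,2,\infty,+\}$ and define the feature map and a related constant by
\[
  \phi_p(x,\hat x)\defeq
  \begin{cases}
    \big(x-\hat x,\ \norm{x-\hat x}_p\big)\in\R^{d+1}, & p\ne+,\\
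    \big((x-\hat x)_+,\ (\hat x-x)_+\big)\in\R^{2d}, & p=+,
  \end{cases}
  \qquad
  \tau_p^2\defeq
  \begin{cases}
    1, & p\in\{1,2\},\\ d, & p=\infty,\\ 2d, & p=+,
  \end{cases}
\]
where $(\cdot)_+$ is the coordinatewise positive part. With $\bar X,\bar Y$ denoting the sample means, let $R_X\defeq\max_i\norm{X_i-\bar X}$ and $R_Y\defeq\max_i|Y_i-\bar Y|$. Let $P$ be the law of $X$, let $P_n$ be the empirical law of $X_1,\ldots,X_n$, and put
\[
  \norm{f}_*^2\defeq\int f^2\,dP,\qquad
  \norm{f}_n^2\defeq\int f^2\,dP_n,\qquad
  \risk(f)\defeq\frac1n\sum_{i\in[n]}\big(f(X_i)-Y_i\big)^2 .
\]

\subsection{The Estimator}

We recall the three stages of the algorithm of \citet{Balazs2026}.

The first stage is adaptive farthest-point clustering (AFPC). It starts with an arbitrary covariate $\Xh_1$. Given centers $\Xh_1,\ldots,\Xh_k$, it computes $\epsilon_k\defeq\max_{i\in[n]}\min_{l\in[k]}\norm{X_i-\Xh_l}$, and appends a covariate attaining this maximum as long as
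\begin{equation}\label{eq:afpc}
  \epsilon_k>0\qquad\text{and}\qquad k<\min\big\{n\epsilon_k^2/R_X^2,\ n^{d/(2+d)}\big\}.
\end{equation}
Let $K\le n$ be the final number of centers, and let $c(x)\in[K]$ be the index of a center nearest to $x$. This stage may be randomized, but none of its choices, including tie-breaking, looks at the responses.

Parameters $(b_k,w_k)_{k\in[K]}$ define the \emph{pieces} $h_k(x)\defeq b_k+w_k^\top\phi_p(x,\Xh_k)$, which can be assembled in two ways:
\[
  f(x)=\max_{k\in[K]}h_k(x),\qquad\qquad g(x)=h_{c(x)}(x).
\]
Let $\cF$ and $\cG$ be the classes of all such $f$ and $g$, respectively. Each $f\in\cF$ is understood to come with its parameters, and we write $\slope_f\defeq\max_k\norm{w_k}$ and $Q(f)\defeq\theta_2\sum_k\norm{w_k}^2$. The regularization parameters may depend on the data, subject to
\begin{equation}\label{eq:params}
\begin{aligned}
  0\le\theta_0&=O\big(R_Y\ln(n)/\max\{1,R_X\}\big), &\qquad
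  \theta_1&=\Theta\big(\max\{1,R_X^2\}\,dK/n\big),\\
  0\le\theta_2&\le\theta_1/K, &
  1\le\theta_3&=O\big(\ln(n)\big).
\end{aligned}
\end{equation}

The second stage solves, over $z\in\R$ and the parameters, the convex program
\begin{equation}\label{eq:erm}
\begin{gathered}
  \text{minimize}\quad \risk(g)+\theta_1z^2+\theta_2\sum_{k\in[K]}\norm{w_k}^2\\
  \text{subject to}\quad h_l(\Xh_k)\le b_k,\quad \norm{w_k}\le z+\theta_0,\quad k,l\in[K].
\end{gathered}
\end{equation}
Take any solution, and denote by $z_n$, $f_n\in\cF$ and $g_n\in\cG$ its value of $z$ and its two functions.

The third stage selects any $\fh\in\cF$ with
\begin{equation}\label{eq:refine}
  \risk(\fh)+Q(\fh)+\theta_{f_n}\big(\slope_{\fh}-\theta_3\slope_{f_n}\big)_+^2\le\risk(f_n)+Q(f_n),
\end{equation}
where $\theta_{f_n}\defeq\big(\risk(f_n)+Q(f_n)\big)/\slope_{f_n}^2$. If the numerator or the denominator of this ratio vanishes, it takes $\fh\defeq f_n$. The \emph{DCF estimator} $f_n^+$ is obtained from $\fh$ by deleting the pieces that attain the maximum at no $X_i$, and adding the constant $C_n^+\defeq\bar Y-\frac1n\sum_i\fh(X_i)$.

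\subsection{The Guarantee}

Throughout, the constants hidden by $O(\cdot)$ depend only on those in \eqref{eq:params}.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:model}, \eqref{eq:subg} and \eqref{eq:params} hold and that $f_*$ is $\lambda_*$-Lipschitz on $\cX_*$. For all $n\ge2$, $p\in\{1,2,\infty,+\}$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
  \norm{f_n^+-f_*}_*^2=O\big(d\,\tau_p^2\,n^{-2/(2+d_*)}\beta'\big),
\]
where $\beta'\defeq\theta_3^2\big(1+\rho^2\ln(n/\gamma)\big)\big(\lambda_*^2+\sigma^2\ln(n/\gamma)\big)\ln^2(n)\ln(e/\gamma)$.
\end{theorem}
\begin{proof}
The proof is completed in Section~\ref{sec:proof}.
\end{proof}

Theorem~1 of \citet{Balazs2026} states the bound $O\big(d(1+d\,\ind\{p\ne2\})\,n^{-2/(2+d_*)}\beta\big)$ with
\[
  \beta\defeq\theta_3^2\big(1+\rho^2\ln(n/\gamma)\big)\big(\lambda_*^2+\sigma^2\ln(\beta_{\ln}/\gamma)\big)\ln^3(n)\ln(dn/\gamma)
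\]
and $\beta_{\ln}\defeq n(1+\lambda_*\rho/\sigma)$. This follows from Theorem~\ref{thm:main}, because $\tau_p^2\le2(1+d\,\ind\{p\ne2\})$, $n\le\beta_{\ln}$, $1\le2\ln(n)$ and $\ln(e/\gamma)\le2\ln(dn/\gamma)$.

\subsection{Discussion of the Two Proofs}

The proof of \citet{Balazs2026} uses twenty auxiliary statements, and imports the guarantee of AFPC from \citet{Balazs2022} and moment bounds from \citet{Balazs2016}. We keep its deterministic observations: the feasible point built from the cones of \citet{McShane1934}, the closeness of $f_n$ to $g_n$, and the slope bound for the refinement (his Lemmas~3--6). They are reproved inside our Lemma~\ref{lem:sample}. As in his analysis, the slopes of $f_n$ are read off from a basic inequality \citep{VanDeGeer2000}, and the data radii are bounded by a union bound.

The probabilistic part is different. Lemma~\ref{lem:noise} replaces the preliminary parameter bounds, the first cover and the three separate noise estimates (his Lemmas~10--15). Lemma~\ref{lem:transfer} replaces the intercept bound, the discretization of the centers, the second cover and the Bernstein inequality for products of subgaussian variables (his Lemmas~17--21).

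\section{Analysis of DCF}

We treat in turn the clustering, the noise, the error on the sample, and the passage to the population. Fix $\gamma\in(0,1)$ and abbreviate
\[
  \eta\defeq n^{-2/(2+d_*)}\in[1/n,1],\qquad
  \delta\defeq\gamma/4,\qquad
  \ell\defeq\ln(2n/\delta).
\]
Note that $\ell>\ln(1/\delta)>1$.

\subsection{Guarantees of the Clustering}

We start with a standard packing bound.

\begin{lemma}\label{lem:pack}
Let $0<t\le4r$. If $N$ points of $\cX_*\cap\cB(x,r)$ are pairwise at least $t$ apart, then $N\le(4r/t)^{d_*}$.
\end{lemma}
\begin{proof}
Let $j\defeq\lfloor\log_2(4r/t)\rfloor$. Applying the definition of $d_\circ$ repeatedly covers the points by at most $2^{jd_\circ}$ balls of radius $2^{-j}r<t/2$. Each contains at most one point, so $N\le(4r/t)^{d_\circ}$. If $N\ge2$, then $t\le2r$, and the open balls of radius $t/2$ around the points are disjoint subsets of $\cB(x,2r)$. Comparing volumes gives $N\le(4r/t)^d$.
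\end{proof}

The next result is Lemma~4.2 of \citet{Balazs2022} with explicit constants. It rests on the separation of farthest points observed by \citet{Gonzalez1985}.

\begin{lemma}\label{lem:afpc}
It holds that $K\le17n\eta$ and $\epsilon_K^2\le16R_X^2K/n$.
\end{lemma}
\begin{proof}
Since $\epsilon_1\ge\epsilon_2\ge\cdots$, the first $k$ centers are pairwise at least $\epsilon_k$ apart. They lie in $\cB(\bar X,R_X)$ and $\epsilon_k\le2R_X$, so Lemma~\ref{lem:pack} gives $k\le(4R_X/\epsilon_k)^{d_*}$ whenever $\epsilon_k>0$.

If $K\ge2$, then \eqref{eq:afpc} holds for $k=K-1$. Hence $k\le(16n/k)^{d_*/2}$, that is, $k\le(16n)^{d_*/(2+d_*)}\le16n\eta$. The first claim follows as $n\eta\ge1$.

For $k=K$, condition \eqref{eq:afpc} fails. This gives the second claim at once, unless $\epsilon_K>0$ and $K\ge n^{d/(2+d)}$. In that case $K\le(4R_X/\epsilon_K)^d$ yields $\epsilon_K^2\le16R_X^2K^{-2/d}\le16R_X^2K/n$.
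\end{proof}

\subsection{Controlling the Noise}

The following lemma converts a comparison of empirical risks into a comparison of errors. It holds for all parameter values, however large.

\begin{lemma}\label{lem:noise}
Let $s^2\defeq72\sigma^2\ell\,dK/n$. With probability at least $1-\delta$, all $f,g\in\cF\cup\cG$ satisfy
\begin{equation}\label{eq:compare}
  \norm{f-f_*}_n^2\le3\norm{g-f_*}_n^2+2\big(\risk(f)-\risk(g)\big)+8s^2 .
\end{equation}
\end{lemma}
\begin{proof}
Condition on the covariates and the clustering. The noise vector $\boldsymbol\xi\defeq(Y_i-f_*(X_i))_{i\in[n]}$ then has independent, centered coordinates obeying \eqref{eq:subg}.

\emph{Subspaces.} Each $h_k(X_i)$ is a linear form in the $D\le3dK$ real parameters. For an assignment $a:[n]\to[K]$, let $V_a\subseteq\R^n$ be spanned by $(f_*(X_i))_i$ and the vectors $(h_{a(i)}(X_i))_i$ for all parameter values. Then $\dim V_a\le D+1$. Let $\cA$ consist of $i\mapsto c(X_i)$ and of all assignments $i\mapsto\min\arg\max_kh_k(X_i)$ that occur for some parameter value. For each $f\in\cF\cup\cG$, the vector $(f(X_i)-f_*(X_i))_i$ lies in $V_a$ for some $a\in\cA$.

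\emph{Counting.} Any $m$ linear forms on $\R^D$ produce at most $(2m+1)^D$ sign vectors in $\{-,0,+\}^m$. This is clear for $m=0$ or $D=0$, and we proceed by induction on $m$, discarding zero forms. The signs of the first $m-1$ forms divide $\R^D$ into at most $(2m-1)^D$ convex sets, of which at most $(2m-1)^{D-1}$ meet the kernel of the last form. Only these can be split by its sign, each into at most three parts, and $(2m-1)^D+2(2m-1)^{D-1}\le(2m+1)^D$.

An $\arg\max$ assignment is determined by the signs of the $m=n\binom K2$ forms $h_k(X_i)-h_l(X_i)$, $k<l$. Since $2m+1\le n^3$, we get $|\cA|\le n^{3D}+1$.

\emph{Projections.} A centered variable $Z$ with $\E[e^{Z^2}]\le2$ satisfies $\E[e^{tZ}]\le e^{t^2}$ for all $t\in\R$. For $|t|\le1$, this follows from $e^x\le x+e^{x^2}$ and Jensen's inequality, and for $|t|>1$ from $tZ\le t^2/4+Z^2$. Let $\Pi_a$ be the orthogonal projection onto $V_a$, and let $G$ be a standard Gaussian vector in $V_a$, independent of $\boldsymbol\xi$. Integrating $e^{G^\top\boldsymbol\xi/(2\sigma)}$ in the two possible orders gives
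\[
  \E\big[e^{\norm{\Pi_a\boldsymbol\xi}^2/(8\sigma^2)}\big]
  =\E\big[e^{G^\top\boldsymbol\xi/(2\sigma)}\big]
  \le\E\big[e^{\norm{G}^2/4}\big]\le2^{(D+1)/2}.
\]
As $ns^2/(8\sigma^2)\ge3D\ell$, Markov's inequality and a union bound show that $\norm{\Pi_a\boldsymbol\xi}^2\le ns^2$ for all $a\in\cA$, except with probability at most
\[
  |\cA|\,2^{(D+1)/2}e^{-3D\ell}\le(2n)^{3D}e^{-3D\ell}\le\delta .
\]

On this event, the Cauchy--Schwarz inequality within $V_a$ gives, for every $f\in\cF\cup\cG$,
\begin{align*}
  \big|\risk(f)-\risk(f_*)-\norm{f-f_*}_n^2\big|
  &=\frac2n\Big|\sum_{i\in[n]}\xi_i\big(f(X_i)-f_*(X_i)\big)\Big|\\
  &\le2s\norm{f-f_*}_n\le\tfrac12\norm{f-f_*}_n^2+2s^2 .
\end{align*}
Applying this to $f$ and to $g$ and subtracting proves \eqref{eq:compare}.
\end{proof}

\subsection{Bounding the Error on the Sample}

We now apply \eqref{eq:compare} once to the convex program and once to the refinement. The argument is deterministic.

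\begin{lemma}\label{lem:sample}
Suppose that \eqref{eq:params} and the event of Lemma~\ref{lem:noise} hold, and let $\Lambda^2\defeq\theta_0^2+\tau_p^2\lambda_*^2+\sigma^2\ell$. Then $\norm{f_n^+-f_*}_n^2=O(\theta_1\Lambda^2)$, and $f_n^+$ is $O(\sqrt d\,\theta_3\Lambda)$-Lipschitz on $\R^d$.
\end{lemma}
\begin{proof}
The map $\phi_p(\cdot,\hat x)$ vanishes at $\hat x$, and each of its two blocks is $\sqrt d$-Lipschitz. Hence $h_k(\Xh_k)=b_k$, and $h_k$ is $\sqrt{2d}\,\norm{w_k}$-Lipschitz. Each covariate is within $\epsilon_K$ of its nearest center, and Lemma~\ref{lem:afpc} and \eqref{eq:params} give
\begin{equation}\label{eq:scale}
  d\epsilon_K^2=O(\theta_1),\qquad s^2=O(\theta_1\Lambda^2).
\end{equation}

\emph{The convex program.} There is a vector $v$ with $\norm v=\tau_p$ and $v^\top\phi_p(x,\hat x)\ge\norm{x-\hat x}$ for all $x,\hat x$. Indeed, take $(0,\ldots,0,\tau_p)$ for $p\ne+$, and $(1,\ldots,1)$ for $p=+$. The choice $b_k=f_*(\Xh_k)$, $w_k=-\lambda_*v$, $z=\tau_p\lambda_*$ is feasible in \eqref{eq:erm}, because its pieces satisfy
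\[
  h_l(\Xh_k)\le f_*(\Xh_l)-\lambda_*\norm{\Xh_k-\Xh_l}\le f_*(\Xh_k).
\]
Its penalty is at most $2\theta_1\Lambda^2$, since $K\theta_2\le\theta_1$. Its $k$th piece agrees with $f_*$ at $\Xh_k$, so the corresponding $g_*\in\cG$ has $\norm{g_*-f_*}_n\le(1+\sqrt{2d}\,\tau_p)\lambda_*\epsilon_K$. Optimality gives
\[
  \risk(g_n)-\risk(g_*)\le2\theta_1\Lambda^2-\theta_1z_n^2-Q(f_n).
\]
Inserting this into \eqref{eq:compare} and using \eqref{eq:scale}, we obtain
\begin{equation}\label{eq:basic}
  \norm{g_n-f_*}_n^2+2\theta_1z_n^2+2Q(f_n)
  \le3\norm{g_*-f_*}_n^2+4\theta_1\Lambda^2+8s^2=O(\theta_1\Lambda^2).
\end{equation}
In particular, $\slope_{f_n}\le z_n+\theta_0=O(\Lambda)$, since $\theta_1>0$.

\emph{Taking the maximum.} The constraints in \eqref{eq:erm} say that $f_n$ agrees with its $k$th piece at $\Xh_k$. Both functions are $\sqrt{2d}\,\slope_{f_n}$-Lipschitz, so $\norm{f_n-g_n}_n\le2\sqrt{2d}\,\slope_{f_n}\epsilon_K$. With \eqref{eq:scale} and \eqref{eq:basic}, this yields $\norm{f_n-f_*}_n^2=O(\theta_1\Lambda^2)$.

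\emph{The refinement.} We have
\begin{equation}\label{eq:refined}
  \slope_{\fh}\le(1+\theta_3)\slope_{f_n},\qquad \risk(\fh)\le\risk(f_n)+Q(f_n).
\end{equation}
Both bounds are trivial if $\fh=f_n$. Otherwise they follow from \eqref{eq:refine}, whose right side equals $\theta_{f_n}\slope_{f_n}^2>0$. The slopes of $f_n^+$ are among those of $\fh$, so the first bound proves the Lipschitz claim. On the sample, $f_n^+$ coincides with $\fh+C_n^+\in\cF$, and $C_n^+$ is the shift that minimizes the empirical risk. Thus \eqref{eq:compare} applies to $f_n^+$, and $\risk(f_n^+)\le\risk(\fh)$. By \eqref{eq:refined} and \eqref{eq:basic},
\[
  \norm{f_n^+-f_*}_n^2\le3\norm{f_n-f_*}_n^2+2Q(f_n)+8s^2=O(\theta_1\Lambda^2).\qedhere
\]
\end{proof}

\subsection{From the Sample to the Population}

The last lemma involves neither the responses nor the estimator. A Lipschitz function is nearly constant on small cells, so its empirical norm can mislead only on cells that receive too few covariates, and such cells have little total mass.

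\begin{lemma}\label{lem:transfer}
Let $r\defeq\rho\sqrt\ell$ and $B\defeq\cB(\E[X],r)$. With probability at least $1-2\delta$, all covariates lie in $B$, and for every $L\ge0$ and every $L$-Lipschitz function $u:\cX_*\to\R$,
\[
  \norm u_*^2\le10\norm u_n^2+200L^2r^2\eta\ln(1/\delta).
\]
\end{lemma}
\begin{proof}
Let $U\defeq\norm{X-\E[X]}^2/\rho^2$. As $te^{-t}$ decreases for $t\ge1$, we have $\E[U\,\ind\{U>\ell\}]\le\ell e^{-\ell}\,\E[e^U]\le\ell\delta/n$. Equivalently,
\begin{equation}\label{eq:tail}
  \E\big[\norm{X-\E[X]}^2\,\ind\{X\notin B\}\big]\le r^2\delta/n .
\end{equation}
Hence $P(B^c)\le\delta/n$, and all covariates lie in $B$ with probability at least $1-\delta$.

Fix a maximal subset of $\cX_*\cap B$ with pairwise distances at least $4r\sqrt\eta$. By Lemma~\ref{lem:pack}, it has $M\le\eta^{-d_*/2}=n\eta$ points. Assigning each point of $\cX_*\cap B$ to a nearest one gives a nonrandom partition into $M$ cells of diameter at most $8r\sqrt\eta$. Each of the $2^M$ unions $S$ of cells satisfies
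\[
  \E\big[e^{-nP_n(S)}\big]=\big(1-(1-e^{-1})P(S)\big)^n\le e^{-nP(S)/2}.
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$, all of them obey
\[
  P(S)/2-P_n(S)\le\big(M+\ln(1/\delta)\big)/n\le2\eta\ln(1/\delta).
\]
Assume both events, and let $S$ be the union of the cells $A$ with $P(A)>4P_n(A)$. Then $P_n(S)\le P(S)/4$, and so $P(S)\le8\eta\ln(1/\delta)$.

It remains to integrate the inequality $u(x)^2\le2u(x')^2+2L^2\norm{x-x'}^2$ over $x$. A cell $A$ outside $S$ with $P(A)>0$ contains a covariate. Taking for $x'$ the covariate in $A$ with the smallest value of $u^2$, and using $P(A)\le4P_n(A)$, we get
\[
  \int_Au^2\,dP\le8\int_Au^2\,dP_n+128L^2r^2\eta\,P(A).
\]
For $x\in S\cup B^c$, take for $x'$ the covariate with the smallest value of $u^2$ overall. Then $u(x')^2\le\norm u_n^2$ and $\norm{x-x'}\le2\max\{r,\norm{x-\E[X]}\}$, so \eqref{eq:tail} gives
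\[
  \int_{S\cup B^c}u^2\,dP\le2\norm u_n^2+8L^2r^2\big(P(S)+\delta/n\big)
  \le2\norm u_n^2+72L^2r^2\eta\ln(1/\delta).
\]
Summing these bounds proves the claim.
\end{proof}

\subsection{Proof of the Near-minimax Rate}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:subg} and Markov's inequality, $\max_i|\xi_i|\le\sigma\sqrt\ell$ except with probability at most $2ne^{-\ell}=\delta$. This event and those of Lemmas~\ref{lem:noise} and~\ref{lem:transfer} hold together with probability at least $1-4\delta=1-\gamma$, and we assume them.

Since $R_X\le2r$, Lemma~\ref{lem:afpc} gives $\theta_1=O\big(d(1+r^2)\eta\big)$. By Lemma~\ref{lem:sample} and $\lambda_*\le\Lambda$, the function $u\defeq f_n^+-f_*$ is $O(\sqrt d\,\theta_3\Lambda)$-Lipschitz on $\cX_*$, and $\norm u_n^2=O(\theta_1\Lambda^2)$. Lemma~\ref{lem:transfer} therefore yields
\begin{equation}\label{eq:final}
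  \norm{f_n^+-f_*}_*^2=O\big(d\,\theta_3^2\,(1+\rho^2\ell)\,\Lambda^2\,\eta\ln(1/\delta)\big).
\end{equation}
Finally, $R_Y\le\max_{i,j}|Y_i-Y_j|\le2\lambda_*R_X+2\sigma\sqrt\ell$. Hence \eqref{eq:params} gives $\theta_0=O\big((\lambda_*+\sigma\sqrt\ell)\ln(n)\big)$, and so
\[
  \Lambda^2=O\big(\tau_p^2(\lambda_*^2+\sigma^2\ell)\ln^2(n)\big).
\]
Substituting this into \eqref{eq:final}, with $\ell\le4\ln(n/\gamma)$ and $\ln(1/\delta)\le2\ln(e/\gamma)$, completes the proof.
\end{proof}

\section{Conclusions}

We proved the near-minimax guarantee of DCF, for all four feature maps and every admissible refinement, by separating the randomness of the noise from that of the design. The noise is handled by the piecewise-linear dependence of the fitted values on the parameters, and the design by Lipschitz continuity alone. In particular, the pruning and centering steps, which the original analysis needs in order to bound the intercepts, are not needed for the rate: we used only that they increase neither the empirical risk nor the slopes.

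\end{document}
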